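\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\round}{\mathrm{round}}

\title{The Price of Word Length in Stochastic Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the accuracy of a stochastic gradient method depends on the number $B$ of bits that it stores per parameter, counting the weights and all optimizer state. Consider a smooth strongly convex objective and $T$ stochastic gradients. Among coordinatewise methods, which include AdaGrad, Adam and AdamW with any scalar number format, the least possible mean squared error is
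\[
\frac1T+\frac1{\sqrt{2^BT}}+\frac1{4^B}
\]
up to a factor $T^{o(1)}$. Thus the optimal rate needs twice as many bits as it takes to write down the answer, and the error floor $2^{-B}$ of stochastic rounding can be beaten. If the parameters may share their storage freely and $B=\frac{1+\rho}{2}\log_2T$ with $0<\rho\le1$, the least possible error in large dimension is $(1+o(1))/(\rho T)$. The lower bounds allow arbitrary computation. The matching methods are arithmetically simple.
\end{abstract}

\section{Introduction}

A stochastic gradient method minimizes a function $F$ on $\R^d$ from noisy gradients $g_t=G(\xi_t,x_t)$. The basic iteration is $x_{t+1}=x_t-\eta_tg_t$. AdaGrad~\cite{DHS}, Adam~\cite{KB} and AdamW~\cite{LH} keep one or two running statistics for each parameter and use them to rescale the step. All of these methods are \emph{coordinatewise}: the numbers kept for parameter $i$ are updated from the $i$-th entry of $g_t$ alone.

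Fu, Gu, Nunez and Vazquez~\cite{FGNV} ask how cheaply such methods can be built in hardware. Following~\cite{Fu}, they call a method arithmetically simple if it only adds, subtracts, multiplies and divides by powers of two. They give such versions of the three methods above, and they analyze a static momentum method over the real numbers. A chip, however, holds finite words, and their length determines the size of its memory and of its arithmetic units. What accuracy is possible with $B$ bits per parameter? Does arithmetic simplicity cost any of it?

Work on low-precision training has studied particular methods. Stochastic rounding~\cite{Gupta} leaves gradient descent with an error floor proportional to the grid spacing~\cite{Li17,SWALP}. The usual remedy is a master copy of the weights in words of double length~\cite{Mic}. Tang, Li and Zou~\cite{TLZ} prove that mantissas of logarithmic length preserve the rate of Adam, and rounding rules for shorter words are an active subject~\cite{Li26}. These results do not say what the best method can do. The lower bounds for convex optimization with limited memory~\cite{WS,MSSV,MNS} cover all methods, but they concern exact gradients and the exponent of $d$ in the memory size, and they do not resolve the word length.

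We answer both questions for smooth strongly convex objectives. Suppose that groups of $k$ parameters share $kB$ bits. Let $\Err_d(k,B,T)$ be the least worst-case mean squared error per parameter after $T$ stochastic gradients (Definition~\ref{def-method}). For every fixed $k$, Theorems~\ref{thm-upper1} and~\ref{thm-lower1} give
\begin{equation}\label{law1}
\Err_d(k,B,T)=T^{o(1)}\Lambda_k,\qquad
\Lambda_k=\frac1T+\frac{1}{(2^{kB}T)^{2/(k+3)}}+\frac1{4^B},
\end{equation}
uniformly in $d$ and $B$. Table~\ref{tab} shows the coordinatewise case $k=1$. An answer with error $1/T$ can be written in $\frac12\log T+O(1)$ bits per parameter, but finding it takes $\log T\pm O(1)$ bits. For a fixed target error, each bit removed below this double length doubles the number of gradients that are needed. No choice of number format, rounding rule, momentum or error compensation avoids this.

\begin{table}[htbp]
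\centering
\caption{Error of coordinatewise methods, up to factors $T^{o(1)}$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Bits per parameter & Stochastic rounding bound & Best possible\\
\midrule
$B\ge\log T$ & $1/T$ & $1/T$\\
$\frac13\log T\le B\le\log T$ & $2^{-B}$ & $(2^BT)^{-1/2}$\\
$B\le\frac13\log T$ & $2^{-B}$ & $4^{-B}$\\
\bottomrule
\end{tabular}
\end{table}

The case $k=d$ contains every algorithm with $dB$ bits of memory. Here Theorems~\ref{thm-upper2} and~\ref{thm-lower2} determine the leading constant. For fixed $\rho\in(0,1]$, as $d$ and $T$ tend to infinity at any relative speed,
\begin{equation}\label{law2}
\Err_d\Bigl(d,\ \frac{1+\rho}2\log T,\ T\Bigr)=\frac{1+o(1)}{\rho T}.
\end{equation}
Full statistical efficiency therefore needs double length for every algorithm. Sharing the storage does, however, reduce the penalty for shorter words from a power of $T$ to the factor $1/\rho$. Both laws are attained by arithmetically simple methods.

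The closest earlier results concern a biased coin. Leighton and Rivest~\cite{LR} found the error $\Theta(2^{-B})$ for estimating the bias with a randomized machine that has no clock. Cover~\cite{Cover} showed that a clock helps when the number of samples is unlimited. Braverman, Garg and Woodruff~\cite{BGW} proved that the majority of $T$ coins needs $\Omega(\log T)$ bits, and gave direct-sum versions. Braverman, Garg and Zamir~\cite{BGZ} showed that $T^{-1/3}$ is the bias at which the number of states needed for testing changes from logarithmic to polynomial. Our subroutine Amplify is a variant of their recursive construction. The same cube appears in the mass movement bound of Paterson et al.~\cite{PPTWZ}. Giving extra storage to one block of parameters at a time, as our second method does, is used in practice by BAdam~\cite{BAdam}.

Our lower bounds limit the Fisher information in the final memory state. Barnes, Han and \"Ozg\"ur~\cite{BHO} use this quantity for communication constraints. Their bound of $O(M)$ information per $M$-bit message gives no restriction once $M\ge d$. Our main new tool is Lemma~\ref{lem-score}, which reduces a whole run to one coupling problem per memory state. For $M$ bits it gives two bounds on the information: $O((2^MT)^{2/3})$ per coordinate, and about $2MT/\log T$ in total. These lead to (\ref{law1}) and (\ref{law2}).

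\section{Preliminaries}

We write $|v|$ for the Euclidean length and $\|V\|=(\E|V|^2)^{1/2}$ for a random vector $V$. The function $\log$ has base two. The map $\clip_b$ projects each coordinate onto $[-b,b]$. The map $\round_h$ rounds each coordinate at random to one of the two nearest multiples of $h$, preserving its mean. Constants may depend on a fixed number $L>1$, and also on $k$ in the results for a fixed group size. They never depend on $d$, $B$ or $T$.

\begin{definition}\label{def-problem}
A \emph{problem} is a pair $(F,G)$ with the following properties.
\begin{enumerate}
\item The function $F:\R^d\to\R$ is $1$-strongly convex, its gradient is $L$-Lipschitz, and its minimizer $x^*$ lies in $[-1,1]^d$.
\item For every $x$, each coordinate $N$ of $G(\xi,x)-\nabla F(x)$ has mean zero and satisfies $\E e^{aN}\le e^{a^2/2}$ for all real $a$.
\end{enumerate}
Each call of $G$ uses an independent sample $\xi$.
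\end{definition}

The noise thus has variance at most one in each coordinate. These problems satisfy the assumptions of~\cite{FGNV} with $\sigma_0^2=d$ and $\sigma_1=0$. The quantities $|x-x^*|^2$, $F(x)-F(x^*)$ and $|\nabla F(x)|^2$ agree up to constant factors.

\begin{definition}\label{def-method}
Let $k$ divide $d$. A \emph{$(k,B)$-method} splits the coordinates into consecutive groups of $k$ and gives each group a register with at most $2^{kB}$ states. In step $t=1,\dots,T$, each group
\begin{enumerate}
\item computes its coordinates of the query $x_t$ from its register,
\item receives the same coordinates of $G(\xi_t,x_t)$, and
\item computes its new state from its old state and these numbers.
\end{enumerate}
At the end, each group computes its coordinates of the output $\hat x$ from its register. All these maps are arbitrary measurable functions. They may depend on the group, on the clock $t$, on $T$, and on a shared random seed. We put
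\[
\Err_d(k,B,T)=\inf_{\text{methods}}\ \sup_{\text{problems}}\ \frac1d\,\E|\hat x-x^*|^2 .
\]
\end{definition}

Everything that depends on past gradients counts as storage, including buffers for gradient accumulation. For Adam, $k=1$ and $B$ is the total length of the words holding a weight and its two moments. Formats in which $k$ numbers share an exponent fall under group size $k$. Methods that use the norm of the whole gradient fall under $k=d$.

\begin{definition}[\cite{Fu,FGNV}]
A method is \emph{arithmetically simple} if its only arithmetic operations are addition, subtraction, multiplication and division by powers of two.
\end{definition}

We allow comparisons, truncation of binary digits and random dither. Our methods use only fresh random numbers. Apart from the registers, they keep the shared clock and at most one block index.

\section{Algorithms}

A \emph{coin} is a random variable with values $\pm1$, and its \emph{bias} is its mean. The first algorithm turns many coins of small bias into one coin of large bias. It discards most of its input in order to save states.

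\medskip
\noindent{\bf Algorithm} Amplify$(W,K,j)$

\noindent Input: a stream of coins, powers of two $W\ge1$ and $K\ge16$, and an integer $j\ge0$.

\noindent Steps:
\begin{enumerate}
\item Let $z=0$.
\item If $j=0$, read $W^2$ coins, and add each one to $z$ unless $|z|=W$. Return a coin of bias $z/W$.
\item If $j\ge1$, repeat the following sweep $K^2$ times. For $i=-K+1,\dots,K-1$, take the next block of coins, of the length read by Amplify$(W,K,j-1)$. If $z=i$, run Amplify$(W,K,j-1)$ on the block and add the result to $z$. Otherwise discard the block.
\item Return a coin of bias $z/K$.
\end{enumerate}
{\bf End of Algorithm}
\medskip

The second algorithm uses Amplify to find the sign and the approximate binary exponent of each partial derivative. For this algorithm we increase $L$ to a power of two. All groups run in parallel.

\medskip
\noindent{\bf Algorithm} Threshold-GD$(\epsilon,W,K,j)$

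\noindent Input: a power of two $\epsilon\le1/2$ and the parameters of Amplify. Let $b$ be the least power of two with $b\ge\ln(8/\epsilon)$.

\noindent Steps: start at $x=0$ and perform $\lceil16L\ln(1/\epsilon)\rceil$ stages. All queries in a stage are made at the current $x$. A stage is as follows.
\begin{enumerate}
\item For each coordinate $i$ of the group, each $s\in\{-1,1\}$ and each $\tau\in\{\epsilon,2\epsilon,4\epsilon,\dots,2L\}$, run this test.
\begin{enumerate}
\item Turn each new gradient $g$ into a coin, which is $+1$ exactly when $sg_i-3\tau/2$ exceeds a fresh uniform number from $[-b,b]$.
\item Run Amplify $C\log(1/\epsilon)$ times on these coins, where $C$ is a large constant. Accept $(s,\tau)$ if most results are $+1$.
\end{enumerate}
\item Let $\hat g_i=s\tau$ for an accepted pair with the largest $\tau$, and let $\hat g_i=0$ if there is none.
\item Let $x=\clip_1(x-\hat g/L)$.
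\end{enumerate}
{\bf End of Algorithm}
\medskip

The third algorithm is for shared storage. It keeps all weights on a coarse grid and lends the low-order bits to $m$ of them at a time.

\medskip
\noindent{\bf Algorithm} Rotating-SGD

\noindent Input: a block size $m$, powers of two $h_1\le h_0\le1$, epoch lengths $n_1,\dots,n_J$, and dyadic step sizes $\eta_1,\dots,\eta_J$.

\noindent Steps: start at $x=0$. For $j=1,\dots,J$ do the following.
\begin{enumerate}
\item Choose a uniformly random cyclic interval of $m$ coordinates. Let $P$ be the projection onto them.
\item Repeat $n_j$ times: let $x=\clip_1\bigl(\round_{h_1}(x-\eta_jP\,G(\xi,x))\bigr)$.
\item Let $x=\round_{h_0}(x)$.
\end{enumerate}
{\bf End of Algorithm}
\medskip

Both optimization methods return their last $x$, and both are arithmetically simple.

\section{Some Technical Lemmas}

The first lemma is used for the upper bounds. The others are used for the lower bounds.

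\begin{lemma}\label{lem-amplify}
Amplify$(W,K,j)$ reads $W^2(K^2(2K-1))^j$ coins. Given the clock, it needs at most $2W+1+2jK$ states. If the input coins are independent with a common bias at least $\beta>0$, then the output has bias at least
\[
\min\Bigl\{\frac W{16}\Bigl(\frac K{16}\Bigr)^j\beta,\ \frac14\Bigr\}.
\]
The symmetric statement holds for negative bias.
\end{lemma}

\begin{proof}
The number of coins is clear. During a block, the clock determines $i$. If $z\ne i$, only $z$ is stored. If $z=i$, only the state of the inner call is stored. Hence each level adds at most $2K$ states.

Consider one level with range $K$, where $K$ is replaced by $W$ at level zero. The counter is a random walk from $0$ that is absorbed at $\pm K$. Its moves are independent coins of some bias $\beta'>0$. An unabsorbed walk moves at least once in each sweep. Thus the number $N$ of moves is a bounded stopping time, and $N\ge K^2$ unless the walk is absorbed.

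Let $n=\lfloor\min\{K^2/8,K/(2\beta')\}\rfloor$. Absorption within $n$ moves requires the centered walk to reach absolute value $K/2$. By Kolmogorov's inequality, this has probability at most $4n/K^2\le1/2$. Therefore $\E N\ge(n+1)/2$. By Wald's identity, the output has bias
\[
\beta'\,\E N/K\ge\min\{K\beta'/16,\ 1/4\}.
\]
The claim follows by induction on $j$, since $K\ge16$ at the levels above zero.
\end{proof}

The next lemma limits how much of a sum of independent errors a finite memory can retain. The idea is to explain the retained sum as the conditional mean of one auxiliary vector $U$ whose law never changes. A likely state leaves $U$ uncertain, and this uncertainty can absorb the next term. The coupling cost below is a barycentric transport cost in the sense of~\cite{GRST}.

\begin{lemma}\label{lem-score}
Let $X_1,\dots,X_T$ be independent. Let $S_0$ be constant, and let $S_t=u_t(S_{t-1},X_t)$ take finitely many values. Put $p_t(s)=\Pr(S_{t-1}=s)$. Let $a_t(s,X_t)$ be square-integrable vectors with mean zero for every $s$, and let
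\[
Z=\E\Bigl[\sum_{t=1}^Ta_t(S_{t-1},X_t)\Bigm|S_T\Bigr].
\]
Let $\pi$ be a law with mean zero and second moment $v^2$. Suppose that, for every $t$, every $s$ with $p_t(s)>0$, and every probability law $\nu\le\pi/p_t(s)$, there is a coupling of $U\sim\nu$ with $X_t$ such that
\begin{equation}\label{eq-cost}
\E\bigl|a_t(s,X_t)-(\E[U\mid X_t]-\E U)\bigr|^2\le c_t(s).
\end{equation}
Then
\[
\|Z\|\le v+\Bigl(\sum_{t=1}^T\sum_sp_t(s)c_t(s)\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $Z_t$ be the conditional mean of the first $t$ terms given $S_t$. Since $X_t$ is independent of the past and $S_t$ is a function of $(S_{t-1},X_t)$,
\begin{equation}\label{eq-Z}
Z_t=\E[Z_{t-1}+a_t(S_{t-1},X_t)\mid S_t].
\end{equation}
The right side depends only on the joint law of $(S_{t-1},X_t)$.

We construct, for each $t$, a coupling of $S_t$ with $U\sim\pi$ for which $R_t=Z_t-\E[U\mid S_t]$ satisfies
\[
\E|R_t|^2\le\sum_{l\le t}\sum_sp_l(s)c_l(s).
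\]
For $t=0$ we have $R_0=0$. Suppose that the coupling for $t-1$ is given. The law $\nu_s$ of $U$ given $S_{t-1}=s$ satisfies $\nu_s\le\pi/p_t(s)$. Conditionally on $S_{t-1}=s$, couple $U$ with $X_t$ as in (\ref{eq-cost}). This preserves the law of $(S_{t-1},U)$. It also keeps $X_t$ independent of $S_{t-1}$, because $X_t$ has the same law for every $s$. In this coupling,
\[
\E[U\mid S_{t-1},X_t]=\E[U\mid S_{t-1}]+a_t(S_{t-1},X_t)-e,
\]
where $\E[e\mid S_{t-1}]=0$ and $\E|e|^2\le\sum_sp_t(s)c_t(s)$. Put $S_t=u_t(S_{t-1},X_t)$. By (\ref{eq-Z}),
\[
R_t=\E[R_{t-1}+e\mid S_t].
\]
The vector $R_{t-1}$ is a function of $S_{t-1}$, so it is orthogonal to $e$. Jensen's inequality gives $\E|R_t|^2\le\E|R_{t-1}|^2+\E|e|^2$, which completes the induction. Finally, $\|Z\|\le\|\E[U\mid S_T]\|+\|R_T\|\le v+\|R_T\|$.
\end{proof}

We solve the coupling problem for two choices of $\pi$.

\begin{lemma}\label{lem-uniform}
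Let $\pi$ be uniform on $[-\lambda,\lambda]$, and let $\nu\le\pi/p$ be a probability law. Let $D$ be a centered Gaussian number with variance at most one. There is a coupling of $U\sim\nu$ with $D$ such that
\[
\E\bigl(D-(\E[U\mid D]-\E U)\bigr)^2\le\frac1{2\lambda p}.
\]
\end{lemma}

\begin{proof}
The density of $\nu$ is at most $1/(2\lambda p)$. Hence two quantiles whose levels differ by $1/2$ are at least $\lambda p$ apart. Split $\nu$ at a median. The two halves have means $\E U\pm w$, where $w\ge w_0=\lambda p/2$. Given $D$, draw $U$ from the upper half with probability $(1+\clip_{w_0}(D)/w)/2$, and otherwise from the lower half. As $D$ is symmetric, $U$ has law $\nu$. Moreover $\E[U\mid D]-\E U=\clip_{w_0}(D)$. For $y\ge0$ we have $(y-w_0)_+^2\le4y^3/(27w_0)$. Since $\E|D|^3<1.6$, the error is at most $1/(2\lambda p)$.
\end{proof}

\begin{lemma}\label{lem-gauss}
Let $\gamma$ be the standard Gaussian law on $\R^k$, let $\nu\le\gamma/p$ be a probability law, and let $\lambda>1$. There is a coupling of $U\sim\nu$ with $X\sim\gamma$ such that
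\[
\E\bigl|X-\lambda(\E[U\mid X]-\E U)\bigr|^2\le\frac{\ln(1/p)}{\ln\lambda}.
\]
\end{lemma}

\begin{proof}
Let $U'\sim\nu$ be independent of $X$. Put $s_t=\sqrt{1-e^{-2t}}$, and let $\nu_t$ be the law of $e^{-t}U'+s_tX$. Let $I(t)=\int|\nabla\ln(d\nu_t/d\gamma)|^2d\nu_t$, and let $w(t)$ be the quadratic Wasserstein distance between $\nu$ and $\nu_t$. We use two standard facts about this Ornstein--Uhlenbeck flow~\cite{OV,AGS}:
\[
\int_0^\infty I(t)\,dt=\int\ln\frac{d\nu}{d\gamma}\,d\nu,
\qquad w(t)\le\int_0^t\sqrt{I(u)}\,du .
\]
The first quantity is at most $\ln(1/p)$. Hardy's inequality therefore gives
\[
\int_0^\infty\frac{w(t)^2}{t^2}\,dt\le4\ln(1/p).
\]
Let $t_0=1/(2(\lambda^2-1))$. From $s_t^2\ge2t/(1+2t)$ we get $s_t\ge1/\lambda$ for $t\ge t_0$, and
\[
\int_{t_0}^\infty\frac{s_t^2}{t^2}\,dt\ge\int_{t_0}^\infty\frac{2\,dt}{t(1+2t)}=4\ln\lambda .
\]
Hence some $t\ge t_0$ satisfies $w(t)^2\le s_t^2\ln(1/p)/\ln\lambda$.

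Fix this $t$. Couple $V\sim\nu$ with $(U',X)$ so that $Y=e^{-t}U'+s_tX-V$ has $\|Y\|=w(t)$. Then
\[
\E[V\mid X]-\E V=s_tX-(\E[Y\mid X]-\E Y).
\]
Let $U=V$ with probability $1/(\lambda s_t)$, and otherwise let $U$ be an independent sample from $\nu$. Then
\[
X-\lambda(\E[U\mid X]-\E U)=(\E[Y\mid X]-\E Y)/s_t .
\]
Its second moment is at most $w(t)^2/s_t^2$.
\end{proof}

\begin{proposition}\label{prop-fisher}
In Lemma~\ref{lem-score}, let $X_t$ be standard Gaussian in $\R^k$, and let $a_t(s,X)=A_t(s)X$, where each matrix $A_t(s)$ has operator norm at most one. Let $N_t$ be the number of states $s$ with $A_t(s)\ne0$. Then, for every $\lambda>1$,
\begin{align}
\|Z\|^2&\le2k\Bigl(\sum_tN_t\Bigr)^{2/3},\label{eq-cube}\\
\|Z\|&\le\lambda\sqrt k+\Bigl(\frac{\sum_t\ln(1+N_t)}{\ln\lambda}\Bigr)^{1/2}.\label{eq-log}
\end{align}
\end{proposition}

\begin{proof}
Call $s$ active at time $t$ if $A_t(s)\ne0$. For every other state, the independent coupling has cost zero.

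Let $N=\sum_tN_t$. We may assume $N>0$. Each coordinate of $A_t(s)X_t$ is Gaussian with variance at most one. Apply Lemmas~\ref{lem-score} and~\ref{lem-uniform} to coordinate $i$, with $\lambda=N^{1/3}$. Each active state contributes at most $1/(2\lambda)$, so
\[
\|Z_i\|\le\lambda/\sqrt3+\sqrt{N/(2\lambda)}\le\sqrt2\,N^{1/3},
\]
where $Z_i$ here denotes the $i$-th coordinate of $Z$. This proves (\ref{eq-cube}).

For (\ref{eq-log}), let $\pi=N(0,\lambda^2I)$ and fix $A=A_t(s)$. With an independent standard Gaussian $X''$, the vector $X'=AX_t+(I-AA^\top)^{1/2}X''$ is standard Gaussian, and $\E[X'\mid X_t]=AX_t$. Draw $U/\lambda$ given $X'$ from the coupling of Lemma~\ref{lem-gauss}. Conditioning on $X_t$ shows that (\ref{eq-cost}) holds with $c_t(s)=\ln(1/p_t(s))/\ln\lambda$. If all inactive states are merged into one, the resulting distribution has entropy at most $\ln(1+N_t)$. Hence $\sum_{s\text{ active}}p_t(s)\ln(1/p_t(s))\le\ln(1+N_t)$.
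\end{proof}

\begin{remark}
The argument also applies to coins. If $D$ is centered and $|D|\le\lambda p/2$, the coupling in Lemma~\ref{lem-uniform} has cost zero. The score of a coin with heads probability in $[1/4,3/4]$ is bounded, so every state contributes $O(1/\lambda)$. The acceptance probability of a read-once branching program of length $T$ and width $W$ thus has derivative $O((TW)^{1/3})$ on that interval. Distinguishing the biases $\pm\beta$ therefore needs $TW=\Omega(\beta^{-3})$. This contains the threshold $T^{-1/3}$ of~\cite{BGZ}.
\end{remark}

\section{Convergence in the Stochastic Model}

\subsection{Groups of fixed size}

Consider one stage of Threshold-GD at the point $x$. Write $g=\nabla F(x)$ and $Q_i(u)=g_iu+Lu^2/2$. Let $u^*=\clip_1(x-g/L)-x$. This vector minimizes $\sum_iQ_i(u_i)$ subject to $x+u\in[-1,1]^d$.

\begin{lemma}\label{lem-stage}
The next point $x'$ satisfies
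\[
\E F(x')\le F(x)+\frac14\sum_iQ_i(u_i^*)+\frac{\epsilon^2}{16L^2}|g|^2+2d\epsilon^2,
\]
provided that $W(K/16)^j\ge16b/\epsilon$. Convexity of $F$ is not needed.
\end{lemma}

\begin{proof}
Fix a test $(i,s,\tau)$. Its coins are independent, with bias $\E\,\clip_b(y+N)/b$, where $y=sg_i-3\tau/2$ and $N$ is the noise multiplied by $s$. If $sg_i\ge2\tau$, then $y\ge\epsilon/2$. In that case
\[
\E\,\clip_b(y+N)\ge\frac\epsilon2-\E(N+1-b)_+\ge\frac\epsilon2-\E e^{N-b}\ge\frac\epsilon4 .
\]
By Lemma~\ref{lem-amplify}, each run of Amplify then has bias at least $1/4$. In the same way, its bias is at most $-1/4$ if $sg_i\le\tau$.

Call coordinate $i$ good if it accepts every pair with $sg_i\ge2\tau$ and rejects every pair with $sg_i\le\tau$. By Hoeffding's inequality and a union bound over its $O(\log(1/\epsilon))$ tests, it fails to be good with probability at most $\epsilon^2/(16L^2)$ when $C$ is large.

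Let $u=x'-x$, and let $i$ be good. Then $\hat g_i$ lies between $0$ and $g_i$, so $u_i=\theta_iu_i^*$ for some $\theta_i\in[0,1]$. Convexity of $Q_i$ gives $Q_i(u_i)\le\theta_iQ_i(u_i^*)\le0$. If $|g_i|\ge2\epsilon$, then $|\hat g_i|\ge\min\{|g_i|/4,2L\}$. As $|u_i^*|\le2$, we can take $\theta_i\ge1/4$. If $|g_i|<2\epsilon$, then $Q_i(u_i^*)\ge-g_i^2/(2L)\ge-2\epsilon^2$. In both cases
\[
Q_i(u_i)\le\tfrac14Q_i(u_i^*)+\epsilon^2 .
\]
For any coordinate, the bounds $|u_i|,|u_i^*|\le2$ give
\[
Q_i(u_i)-\tfrac14Q_i(u_i^*)\le\tfrac52|g_i|+2L\le g_i^2+4L.
\]
Now take expectations in $F(x')\le F(x)+\sum_iQ_i(u_i)$.
\end{proof}

\begin{lemma}\label{lem-budget}
There is a number $\Gamma=2^{O(\sqrt{\log T})}$, with $\Gamma\ge2$, for which the following holds. If $T^{-1/2}\le\epsilon\le1/2$ and $1\le W\le1/\epsilon$, then $K$ and $j$ can be chosen to satisfy the condition of Lemma~\ref{lem-stage} so that Threshold-GD uses at most $\Gamma W\epsilon^{-k}$ states per group and at most $\Gamma\epsilon^{-3}/W$ gradients.
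\end{lemma}

\begin{proof}
Let $K=16\cdot2^{\lceil\sqrt{\log T}\rceil}$, and take the least admissible $j$. Then $j=O(\sqrt{\log T})$ and $(K/16)^j\le Kb/(W\epsilon)$. One run of Amplify reads at most
\[
W^2(2\cdot16^3)^j\Bigl(\frac{Kb}{W\epsilon}\Bigr)^3=2^{O(\sqrt{\log T})}\frac{\epsilon^{-3}}W
\]
coins. Each group makes $O(\log^3(1/\epsilon))$ runs in total.

A register holds $k$ weights, each with $2L/\epsilon+1$ possible values. It also holds the best accepted pair for each coordinate and one vote counter, each with $O(\log(1/\epsilon))$ values. Finally, it holds the state of Amplify, which has $O(W+jK)$ values. The clock supplies all loop indices. The product of these numbers has the stated form.
\end{proof}

\begin{theorem}\label{thm-upper1}
Fix $k$. For all multiples $d$ of $k$, all $B\ge0$ and all $T\ge2$, an arithmetically simple method achieves
\[
\Err_d(k,B,T)\le2^{O(\sqrt{\log T})}\Lambda_k .
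\]
\end{theorem}

\begin{proof}
Let $\epsilon$ be the least power of two with $\epsilon\ge\Gamma\sqrt{\Lambda_k}$. If $\epsilon>1/2$, output $0$. Otherwise let $W$ be the largest power of two with
\[
W\le\min\{1/\epsilon,\ 2^{kB}\epsilon^k/\Gamma\}.
\]
We have $W\ge1$ because $\epsilon\ge\Gamma2^{-B}$. By Lemma~\ref{lem-budget}, Threshold-GD fits in the registers. The number of gradients is at most
\[
2\Gamma\max\{\epsilon^{-2},\ \Gamma2^{-kB}\epsilon^{-k-3}\}\le T .
\]

Let $\Delta=F(x)-F(x^*)$ at the start of a stage. The feasible step $(x^*-x)/L$ and strong convexity show that $\sum_iQ_i(u_i^*)\le-\Delta/L$. Also $|g|^2\le2L\Delta$. By Lemma~\ref{lem-stage}, the expected gap after the stage is at most
\[
\Bigl(1-\frac1{8L}\Bigr)\Delta+2d\epsilon^2 .
\]
The initial gap is at most $Ld/2$. Hence the final expected gap is $O(d\epsilon^2)$, and so is $\E|\hat x-x^*|^2$.
\end{proof}

The same method applies to nonconvex objectives, which are the setting of~\cite{FGNV}. On the box, stationarity is measured by the projected gradient $L(x-\clip_1(x-\nabla F(x)/L))$.

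\begin{corollary}\label{cor-nonconvex}
Let $L$ be a power of two. Replace the first condition of Definition~\ref{def-problem} by the conditions that $\nabla F$ is $L$-Lipschitz and $|\nabla F(0)|^2\le d$. An arithmetically simple $(1,B)$-method finds a point whose projected gradient has mean square per coordinate at most
\[
2^{O(\sqrt{\log T})}\bigl(T^{-1/2}+(2^BT)^{-1/3}+4^{-B}\bigr).
\]
\end{corollary}

\begin{proof}
On the box, both $|\nabla F|^2$ and the range of $F$ are $O(d)$. Let $\epsilon$ be the least power of two that is at least $\Gamma\max\{T^{-1/4},(2^BT)^{-1/6},2^{-B}\}$. If $\epsilon>1/2$, output $0$. Otherwise choose $W$ as above, and stop Threshold-GD at the start of a uniformly random stage among the first $\epsilon^{-2}$. This uses at most $\Gamma\epsilon^{-5}/W\le T$ gradients. Since $Q_i(u_i^*)\le-L(u_i^*)^2/2$, summing Lemma~\ref{lem-stage} over the stages gives $\E|Lu^*|^2=O(d\epsilon^2)$ at the output.
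\end{proof}

\subsection{Shared storage}

\begin{lemma}\label{lem-epoch}
Let $a>0$ be small enough, and let $q=m/d$. Suppose that an epoch of Rotating-SGD has $(1-a)a\le n\eta\le a$, $h_1=O(a\eta)$ and $h_0^2=O(a^2\eta)$. Let $e$ and $e'$ be the values of $\E|x-x^*|^2/d$ before and after it. Then
\[
e'\le\bigl(1-2aq+O(a^{3/2})\bigr)e+\bigl(1+O(\sqrt a)\bigr)aq\eta .
\]
\end{lemma}

\begin{proof}
Let $x_0,\dots,x_n$ be the iterates of the epoch. Put $z=x_0-x^*$ and $u_t=x_t-x_0$, so that $Pu_t=u_t$. We have $x_{t+1}=\clip_1(x_t+v_t)$, where $v_t$ has conditional mean $-\eta P\nabla F(x_t)$ and
\begin{equation}\label{eq-step}
\E|v_t|^2\le\eta^2L^2\,\E|z+u_t|^2+(1+O(a^2))\eta^2m .
\end{equation}
Clipping does not increase the distance to $x_0$ or to $x^*$.

Convexity gives $\langle u_t,\nabla F(x_t)\rangle\ge\langle u_t,\nabla F(x_0)\rangle\ge-L|u_t||z|$. Use (\ref{eq-step}) and $2\eta L|u_t||z|\le|u_t|^2/n+n\eta^2L^2|z|^2$. For small $a$ we get
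\[
\E|u_{t+1}|^2\le(1+2/n)\,\E|u_t|^2+3n\eta^2L^2\,\E|z|^2+2\eta^2m .
\]
Hence $\E|u_t|^2=O(a^2\E|z|^2+a\eta m)$ for all $t\le n$.

The projection $P$ is independent of $x_0$ and has mean $qI$. Therefore
\begin{align*}
\E\langle z+u_t,P\nabla F(x_t)\rangle
&\ge q\,\E\langle z,\nabla F(x_0)\rangle-L\,\E\bigl(2|z||u_t|+|u_t|^2\bigr)\\
&\ge q\,\E|z|^2-O(\sqrt a)\bigl(\E|z|^2+\eta m\bigr),
\end{align*}
where we used $2|z||u_t|\le\sqrt a|z|^2+|u_t|^2/\sqrt a$. Insert this and (\ref{eq-step}) into
\[
\E|z+u_{t+1}|^2\le\E|z+u_t|^2-2\eta\,\E\langle z+u_t,P\nabla F(x_t)\rangle+\E|v_t|^2 .
\]
Sum over $t<n$, noting that $n\eta^2\le a\eta\le a^2$. The final rounding adds at most $mh_0^2=O(a^2\eta m)$. Division by $d$ gives the claim.
\end{proof}

\begin{theorem}\label{thm-upper2}
Fix $\rho\in(0,1]$. Let $d,T\to\infty$ and $B=(\frac{1+\rho}2+o(1))\log T$. Then Rotating-SGD achieves
\[
\Err_d(d,B,T)\le\frac{1+o(1)}{\rho T}.
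\]
\end{theorem}

\begin{proof}
Choose powers of two $a=\Theta(1/\log T)$, $h_0=\Theta(a/\sqrt T)$ and $h_1=\Theta(a/T)$. The coarse weights, the low-order bits of $m$ weights, and the block index occupy
\[
\frac{d+m}2\log T+O(d\log\log T)
\]
bits. Take the largest $m\le d$ that fits in $dB$ bits. Then $q=m/d\to\rho$.

Let $J=\lceil\frac23\ln T/(aq)\rceil$ and $n_j=\lfloor aqT(1-aq)^{J-j}\rfloor$. Then $\sum_jn_j\le T$, and every $n_j$ is at least $T^{1/3-o(1)}$. Choose dyadic $\eta_j$ with $(1-a)a\le n_j\eta_j\le a$. Uniformly in $j$,
\[
\eta_j=\frac{1+o(1)}{qT(1-aq)^{J-j}} .
\]
In particular $\eta_j\ge1/(2T)$, so Lemma~\ref{lem-epoch} applies. Let $\kappa=1-2aq+O(a^{3/2})$ be its contraction factor. The initial error is at most one, and so the final error is at most
\[
\kappa^J+(1+o(1))\frac aT\sum_{i\ge0}\Bigl(\frac\kappa{1-aq}\Bigr)^i
=T^{-4/3+o(1)}+\frac{1+o(1)}{qT}.\qedhere
\]
\end{proof}

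\section{Lower Bounds in the Stochastic Model}

The gradient of a quadratic with known Hessian is equally informative at every query point. Such an objective does not force a method to hold accurate weights while it collects data. We therefore use objectives whose minimizer is $c+\theta$, where the small offset $\theta$ is visible only near $c$. Few states can make their query near a typical $c$, and Proposition~\ref{prop-fisher} counts only those states.

Fix a smooth function $\phi$ on $[0,\infty)$ with $\phi(u)=u$ for $u\le1$, $\phi(u)=0$ for $u\ge4$, and $|\phi'|\le1$. For $y\in\R^k$, let $\psi(y)=\phi(|y|)y/|y|$, with $\psi(0)=0$. The Jacobian $D\psi(y)$ is symmetric with eigenvalues $\phi'(|y|)$ and $\phi(|y|)/|y|$, so its norm is at most one. We can write $\psi(y)=\chi(|y|^2)y$ for a fixed smooth $\chi$ of bounded support. Hence the Hessian of $\langle\theta,\psi\rangle$ has norm at most $C_0|\theta|$, where $C_0\ge1$ does not depend on $k$.

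Let $0<\alpha\le\min\{1,(L-1)/2\}$, $0<r\le1/2$ and $R=2C_0r\sqrt k/\alpha$. For $c\in[-\frac12,\frac12]^k$ and $\theta\in[-r,r]^k$, define
\[
F_{c,\theta}(x)=(1+\alpha)\Bigl(\frac12|x-c|^2-R\Bigl\langle\theta,\psi\Bigl(\frac{x-c}R\Bigr)\Bigr\rangle\Bigr).
\]
The eigenvalues of its Hessian lie in $(1+\alpha)[1-\alpha/2,1+\alpha/2]\subseteq[1,L]$. Its gradient is
\begin{equation}\label{eq-grad}
\nabla F_{c,\theta}(x)=(1+\alpha)\Bigl(x-c-D\psi\Bigl(\frac{x-c}R\Bigr)\theta\Bigr).
\end{equation}
Since $|\theta|\le R$, its minimizer is $c+\theta\in[-1,1]^k$. With standard Gaussian noise, this is a problem in the sense of Definition~\ref{def-problem}.

\begin{lemma}\label{lem-lower}
Let $\bar N=2^{kB}(80C_0r/\alpha)^k$. For every $\lambda>1$,
\[
\Err_d(k,B,T)\ge\frac1{(1+\alpha)^2H+\pi^2/r^2},
\]
where
\[
H=\min\Bigl\{T,\ \ 2(T\bar N)^{2/3},\ \ \Bigl(\lambda+\sqrt{\tfrac{T\ln(1+\bar N)}{k\ln\lambda}}\Bigr)^2\Bigr\}.
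\]
\end{lemma}

\begin{proof}
We bound the average error under a distribution on problems, so we may fix the random seed of the method. Let $F$ be a sum of independent copies of a random $F_{c,\theta}$, one for each group, and let the noise be standard Gaussian. The groups then run independently. It is enough to consider one of them.

Let $\mathcal C$ be a maximal subset of $[-\frac12,\frac12]^k$ whose points are at least $8R$ apart. The balls of radius $8R$ around these points cover the cube. A ball of radius $u$ has volume at most $(5u/\sqrt k)^k$. Hence $|\mathcal C|\ge(\alpha/(80C_0r))^k$. Choose $c$ uniformly from $\mathcal C$. Choose the coordinates of $\theta$ independently with density $r^{-1}\cos^2(\pi u/(2r))$ on $[-r,r]$. This density has Fisher information $\pi^2/r^2$.

Let $x_t(s)$ be the query made from state $s$ in step $t$, and put $A_t(s)=D\psi((x_t(s)-c)/R)$. This matrix is zero unless $|x_t(s)-c|<4R$. Thus each state is active at time $t$ for at most one $c\in\mathcal C$. The number $N_t$ of active states does not depend on $\theta$, and
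\begin{equation}\label{eq-active}
\E_cN_t\le2^{kB}/|\mathcal C|\le\bar N .
\end{equation}

Fix $c$ and $\theta$, and let $X_t$ be the noise in step $t$. The state $S_t$ after this step is a function of $S_{t-1}$ and $X_t$. The observed gradients have density proportional to $\prod_t\exp(-|g_t-\nabla F_{c,\theta}(x_t)|^2/2)$, where $x_t$ is a function of the earlier observations. By (\ref{eq-grad}), the logarithmic gradient of this density in $\theta$ is $-(1+\alpha)\sum_tA_t(S_{t-1})X_t$. Differentiation under the integral is valid, because the means are affine in $\theta$ with bounded slopes. Hence the law $p_\theta$ of the final state satisfies
\[
\nabla_\theta\ln p_\theta(S_T)=-(1+\alpha)Z,
\]
with $Z$ as in Proposition~\ref{prop-fisher}. We always have $\|Z\|^2\le kT$. Together with that proposition, (\ref{eq-active}), and the inequalities of Jensen and Minkowski, this gives $\E|Z|^2\le kH$. Here the expectation is also over $c$ and $\theta$.

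We finish with the van Trees argument~\cite{GL}. Let $f$ be the density of $\theta$, and let $V=\nabla_\theta\ln(f(\theta)p_\theta(S_T))$. The output $\hat x$ is a function of $S_T$, and $f$ vanishes on the boundary of $[-r,r]^k$. Integration by parts in $\theta$ gives
\[
\E\langle\hat x-c-\theta,V\rangle=k .
\]
Since $Z$ has mean zero given $c$ and $\theta$, we have $\E|V|^2\le(1+\alpha)^2kH+k\pi^2/r^2$. The Cauchy--Schwarz inequality now gives the bound on $\E|\hat x-c-\theta|^2/k$.
\end{proof}

\begin{theorem}\label{thm-lower1}
Fix $k$. For all multiples $d$ of $k$, all $B\ge0$ and all $T\ge1$,
\[
\Err_d(k,B,T)=\Omega(\Lambda_k).
\]
\end{theorem}

\begin{proof}
Let $\alpha=\min\{1,(L-1)/2\}$. With $r=1/2$ and $H\le T$, Lemma~\ref{lem-lower} gives $\Omega(1/T)$.

Next let $r=\frac12(2^{kB}T)^{-1/(k+3)}$. Then $T\bar N=O(r^{-3})$, and so $H=O(r^{-2})$. The lemma gives $\Omega(r^2)$, which is the middle term of $\Lambda_k$.

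Finally let $F(x)=|x-x^*|^2/2$ with $x^*$ uniform on $[-1,1]^d$. For a fixed seed, a group has at most $2^{kB}$ possible outputs. The balls of radius $\sqrt k\,2^{-B}/5$ around them have total volume at most one, which is at most half the volume of $[-1,1]^k$. Hence the error is at least $4^{-B}/50$.
\end{proof}

\begin{theorem}\label{thm-lower2}
Fix $\rho\in(0,1]$. Let $T\to\infty$ and $B\le(\frac{1+\rho}2+o(1))\log T$. Then, uniformly in $d\ge1$,
\[
\Err_d(d,B,T)\ge\frac{1-o(1)}{\rho T}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem-lower} with $k=d$, $\alpha=1/\ln T$, $r=\ln T/\sqrt T$ and $\lambda=1/r$. Then
\[
\frac{\ln(1+\bar N)}d\le\Bigl(\frac\rho2+o(1)\Bigr)\ln T,
\qquad\ln\lambda=\Bigl(\frac12-o(1)\Bigr)\ln T .
\]
Since $\lambda^2=r^{-2}=o(T)$, the denominator in the lemma is at most $(\rho+o(1))T$.
\end{proof}

The same parameters with $H\le T$ show that no value of $B$ gives an error below $(1-o(1))/T$.

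\begin{corollary}
\leavevmode
\begin{enumerate}
\item For a coordinatewise method to have error $O(1/T)$, it is necessary that $B\ge\log T-O(1)$, and $B=\log T+O(1)$ is sufficient.
\item For an arbitrary method to have error $(1+o(1))/T$, it is necessary that $B\ge(1-o(1))\log T$, and $B=(1+o(1))\log T$ is sufficient.
\end{enumerate}
\end{corollary}

\begin{proof}
Necessity follows from Theorems~\ref{thm-lower1} and~\ref{thm-lower2}. Sufficiency in the second part is the proof of Theorem~\ref{thm-upper2} with $m=d$.

Sufficiency in the first part is the usual analysis of stochastic rounding (compare~\cite{Li17}). Take powers of two $h=\Theta(1/T)$ and $\eta_t$ with $2\le(t+4L^2)\eta_t\le4$, and let $x_{t+1}=\clip_1(\round_h(x_t-\eta_tg_t))$. The error $e_t$ satisfies
\[
e_{t+1}\le(1-2\eta_t+L^2\eta_t^2)e_t+\eta_t^2+h^2\le\Bigl(1-\frac2{t+4L^2}\Bigr)e_t+O\bigl((t+4L^2)^{-2}\bigr).
\]
Induction gives $e_{T+1}=O(1/T)$.
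\end{proof}

\section{Summary}

For smooth strongly convex objectives, equations (\ref{law1}) and (\ref{law2}) give the best error for a given word length. Arithmetic simplicity changes neither the exponents in the first law nor the constant in the second. The loss comes from short words, and its size depends on whether the parameters can share their spare bits.

Two gaps remain. The bounds in (\ref{law1}) differ by a factor $2^{O(\sqrt{\log T})}$. For nonconvex objectives, we have no lower bound that matches Corollary~\ref{cor-nonconvex}.

\end{document}
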